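\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\DMP}{\mathrm{DMP}}
\newcommand{\TMP}{\mathrm{TMP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{\tilde p}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Revealed preference with causal transport:\\ {\Large money pumps, habits, and price misperception}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rational consumer with habits can look like a money pump. We introduce a dynamic money pump, in which the arbitrageur cannot see future prices and must reproduce the law of the consumer's whole stream of purchases. The data are stationary and bounded, prices follow a mean-reverting Markov process, and the consumer is patient, with quasilinear utility that may depend in any way on past consumption. We show that the dynamic pump is the infimum of wasted utility over all preferences with finite memory, and that it vanishes exactly when the data solve a stationary dynamic program. Our main result is that every stationary law of consumption is optimal for some utility function. If price transitions are smooth and sufficiently dispersed, this function is unique on the observed histories, up to a constant and a telescoping term. No concavity, mixing condition, or bound on memory is needed. Habits and the welfare cost of mistakes are therefore separately identified under any misperception that preserves the law of motion of prices. Given a uniformly consistent estimate of that law, both can be recovered along a single ergodic sample path. We also bound the effect of discounting.
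\end{abstract}

\section{Introduction}

A money pump is evidence of a mistake only if the consumer has no reason to object to the way the arbitrageur rearranges his purchases. Lanier, Polisson, and Quah (2024), henceforth LPQ, let her rearrange them freely, provided that she buys each bundle as often as he does. They show that her long run profit, $\TMP_0$, is the least amount of quasilinear utility that he can be said to waste. They also recover his true utility function when he misperceives prices in a way that preserves their distribution. These results require utility to be separable over time. A consumer who forms habits, stores goods, or dislikes switching cares about the order of his purchases. The inertia that this produces is easily confused with the inertia of someone who is slow to notice prices.

An example shows the difficulty and suggests a remedy. There is one indivisible good, and its weekly price is IID and uniform on $[1,3]$. Two consumers value it at 2 dollars. The first also gains a quarter of a dollar whenever he switches between buying and not buying, but loses 2 dollars if he switches two weeks running. It is optimal for him to repeat his choice in the week after a switch, and otherwise to buy when the price is below 2. The second consumer has no such tastes. With probability $1/3$ he fails to look at the price and repeats last week's choice, and otherwise he buys when the price is below 2.

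The two consumers generate the same joint distribution of last week's choice, this week's price, and this week's choice. Each has $\TMP_0=1/12$. Yet only the second makes mistakes.

Now require the arbitrageur to reproduce the frequency of every finite \emph{sequence} of purchases, without knowing future prices. After each history she must buy with the same probability as the consumer, and the best she can do is to buy at the lowest prices. The first consumer already does this, so she earns nothing from him. To imitate the second, she buys below $7/3$ after a purchase and below $5/3$ otherwise. She earns $1/18$ per week.

We call her maximal profit the \emph{dynamic money pump}, $\DMP$. The example is easy because IID prices let her treat each history separately. When prices are persistent, what she buys today commits her to purchases at future prices that she can partly forecast, and the histories are tied together. This paper treats that case. Throughout, purchases are bounded and prices follow a bounded, mean-reverting Markov process (Assumption \ref{as:mr}).

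\subsection{The dynamic pump and measures of bounded rationality}

Let the consumer's payoff in period $t$ be $U(\ldots,x^{t-1},x^t)-p^t\cdot x^t$, and let him care about its long run average. Let $Q$ be the infimum of the utility he wastes per period, over all continuous $U$ with finite memory. Let $A$ be the corresponding infimum of wasted expenditure. Theorem \ref{th:pump} shows that
\[
\DMP=A=Q .
\]
Thus $\DMP$ is the part of $\TMP_0$ that no dependence of utility on past consumption can explain. The theorem also shows that $\DMP=0$ if and only if the data are exactly optimal for some $U$, possibly with infinite memory.

\subsection{Recovering utility}

Our main result is Theorem \ref{th:main}. Take any stationary law of consumption, with no information on how purchases were paired with prices. There is a utility function for which it is optimal to consume according to this law. If price transitions are smooth and dispersed (Assumption \ref{as:var}), the function is unique on the histories that occur, up to a constant and a term that telescopes over time. Neither of these affects choices. The consumption process need not be Markov or mixing, and goods may be divisible or indivisible.

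Theorem \ref{th:est} gives an estimator, obtained from a concave program. With a uniformly consistent estimate of the price process, it recovers the dynamic pump from any ergodic dataset. Under Assumption \ref{as:var} it also recovers utility along the sample path. The researcher does not need to know how long the consumer's memory is.

\subsection{Habits and price misperception}

Suppose the consumer optimizes against perceived prices which, given all that he has perceived and bought, obey the true law of motion. He then has no statistical reason to doubt them. Their relation to the actual prices is otherwise unrestricted. Theorem \ref{th:mis} shows that $\DMP$ is his true welfare loss and that, under Assumption \ref{as:var}, the recovered utility function is his true one.

\subsection{Optimal transport}

The arbitrageur solves a transport problem between two stationary processes, subject to a causality constraint. Theorem \ref{th:main} asserts that a Kantorovich potential for this problem exists and is unique. The obstacle to existence is that nearly optimal utility functions may have ever longer memories, and nothing bounds them. We take as the dual variable the consumer's \emph{value function}, modulo functions of the history alone. Mean reversion makes it Lipschitz in the price, with a constant that does not depend on $U$. This one bound gives a maximizer, and it also prevents the estimator from overfitting.

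\subsection{Related literature}

\paragraph{Money pumps and habits.} Echenique, Lee, and Shum (2011) introduced the money pump index. Our questions, and the inequalities $Q\geq A\geq \DMP$, follow LPQ. Crawford (2010), Demuynck and Verriest (2013), and Auer (2026) give Afriat-type conditions on finite datasets for habit models with concave utility. We work with stationary data, uncertain prices, and utility of any shape and memory. Heiss et al.\ (2021) separate inattention from switching costs in a structural model of insurance choice.

\paragraph{Dynamic choice.} Hotz and Miller (1993) invert choice probabilities into payoffs, and Chiong, Galichon, and Shum (2016) do so by optimal transport. Both assume serially independent shocks, and the case of IID prices below is close to their work. If $-p^t$ is read as a vector of taste shocks, Theorem \ref{th:main} is an undiscounted inversion theorem for serially correlated shocks with a known law. Hu and Shum (2012) treat persistent unobservables differently, using Markov and completeness conditions. Our uniqueness proof borrows the imitation argument behind the dynamic envelope formula of Pavan, Segal, and Toikka (2014). Statistically undetectable deviations are used to characterize incentives by Renault, Solan, and Vieille (2013) and Rahman (2024).

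\paragraph{Optimal transport.} Causal transport is developed by Lassalle (2018) and Backhoff et al.\ (2017), and Kr\v{s}ek and Pammer (2024) study dual attainment with a finite horizon. Gray, Neuhoff, and Shields (1975) and R\"uschendorf and Sei (2012) consider stationary couplings without a causality constraint. O'Connor, McGoff, and Nobel (2022) consider Markov couplings of finite Markov chains. We know of no earlier existence, uniqueness, or consistency theorem for the potential in causal transport to an arbitrary stationary process.

\medskip
\noindent{\bf Outline of the paper.} Section \ref{sec:pump} defines the dynamic pump. Section \ref{sec:rec} contains the main theorem and the estimator. Section \ref{sec:mis} treats misperception and discounting, and Section \ref{sec:con} concludes. All proofs are in the appendix.

\section{The Dynamic Money Pump}\label{sec:pump}

\subsection{Prices and data}

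Bundles lie in a compact set $X\subset\R^L$, which may be finite, and $R=\max_{x\in X}|x|$. Prices lie in a compact convex set $P\subset\R^L_{++}$ with non-empty interior and diameter $d$. They evolve as
\[
p^{t+1}=\phi(p^t,\eps^{t+1}),
\]
where $\phi$ is Borel and the shocks are IID in a Polish space. Let $K(p,\cdot)$ be the law of $\phi(p,\eps)$ and let $O(p)$ be its support.

\begin{assumption}[Mean reversion]\label{as:mr}
The map $\phi(\cdot,\eps):P\to P$ is Lipschitz with constant $a(\eps)\leq 1$, and $\alpha=\E[a(\eps)]<1$.
\end{assumption}

Assumption \ref{as:mr} is maintained throughout, and we put $\Lambda=R/(1-\alpha)$. The next assumption is used only where stated.

\begin{assumption}[Price variation]\label{as:var}
There are constants $B\geq0$ and $\kappa>0$ such that (i) $\phi(\cdot,\eps)$ has a $B$-Lipschitz derivative for every $\eps$, and (ii) for every $p$, the set $O(p)$ is convex with non-empty interior, and $K(p,\cdot)$ is at least $\kappa$ times the uniform distribution on $O(p)$.
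\end{assumption}

We say that prices have \emph{full support} if $O(p)=P$ for all $p$. Here are two examples that satisfy both assumptions.

\paragraph{AR(1) prices.} As in LPQ, $p^{t+1}=(1-\alpha)\bar p+\alpha p^t+\eps^{t+1}$ with mean-zero shocks. Assumption \ref{as:var} holds if the shocks have compact convex support and a density bounded away from zero on it.

\paragraph{Sticky prices.} With probability $\alpha$ the price vector is unchanged. Otherwise it is redrawn from a density bounded away from zero on $P$. These prices have full support, and $\alpha=0$ is the IID case.

\medskip
A \emph{history} is a sequence $h^t=(\ldots,x^{t-2},x^{t-1})$. The set $H$ of histories is compact in the product topology. We write $hx$ for $h$ followed by $x$, so that $h^{t+1}=h^tx^t$. A \emph{consumption law} $\nu$ is the distribution of $h^t$ for a stationary process $(x^t)_{t\in\mathbb Z}$. For a function $f$ on $P\times H$, put $Kf(p,h)=\int f(p',h)\,K(p,dp')$.

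\begin{definition}
A \emph{plan} is the law of a stationary process $(p^t,x^t)_{t\in\mathbb Z}$ in which $p^{t+1}$ has distribution $K(p^t,\cdot)$ conditional on $(p^s,x^s)_{s\leq t}$. The set of plans with consumption law $\nu$ is $\Pi(\nu)$.
\end{definition}

Purchases under a plan may be random and may depend on the whole past, but they cannot anticipate price shocks. The set $\Pi(\nu)$ is not empty, since consumption may be independent of prices. The \emph{dataset} is a plan $\pi_0$, with consumption law $\nu_0$.

\subsection{Utility and rationalizations}

A \emph{utility function} is a bounded Borel map $U:H\to\R$. The payoff in period $t$ is $U(h^tx^t)-p^t\cdot x^t$. The best average payoff is
\[
\lambda(U)=\sup_\pi\ \E_\pi[U-p\cdot x],
\]
where the supremum is over all plans. A \emph{value function} is a bounded Borel map $V:P\times H\to\R$ that is Lipschitz in $p$ with a constant independent of $h$.

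\begin{definition}\label{def:rat}
$U$ \emph{rationalizes} a plan $\pi$ if there are a number $\lambda$ and a value function $V$ such that
\begin{equation}\label{eq:bell}
V(p,h)+\lambda\ \geq\ U(hx)-p\cdot x+KV(p,hx)\qquad\text{for all }(p,h,x),
\end{equation}
with equality at $(p^t,h^t,x^t)$ almost surely under $\pi$.
\end{definition}

This is the Bellman condition of undiscounted dynamic programming. Summing it shows that, over any horizon, no non-anticipating deviation raises the expected \emph{total} payoff by more than $2\sup|V|$. The deviation need not be stationary.

For familiar preferences, the definition just says that the average payoff is maximized. Let $\mathrm{var}_nU$ be the largest difference in $U$ between histories that share their last $n$ bundles. We say that $U$ has \emph{finite memory} if $\mathrm{var}_nU=0$ for some $n$, and \emph{fading memory} if $\sum_n\mathrm{var}_nU<\infty$. A utility function that is Lipschitz in a geometrically depreciating stock has fading memory.

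\begin{proposition}\label{pr:fade}
Let $U$ be continuous with fading memory. Then \eqref{eq:bell} holds with $\lambda=\lambda(U)$ and a continuous $V$ that is $\Lambda$-Lipschitz in $p$. Some plan attains $\lambda(U)$, and $U$ rationalizes exactly the plans that do.
\end{proposition}

\subsection{$\DMP$ as a measure of rationality}

The lowest cost per period of acquiring the consumption law $\nu$ is
\[
C(\nu)=\inf_{\pi\in\Pi(\nu)}\E_\pi[p\cdot x].
\]
A plan that attains it is called \emph{cheapest}. The arbitrageur sells according to $\pi_0$ and buys according to a plan in $\Pi(\nu_0)$, so the dynamic money pump is
\[
\DMP=\E_{\pi_0}[p\cdot x]-C(\nu_0).
\]
The arbitrageur of LPQ need only match the distribution of a single bundle. Hence $0\leq \DMP\leq\TMP_0$.

A consumer with utility function $U$ wastes the following amounts of utility and expenditure:
\begin{align*}
\bar Q(U)&=\lambda(U)-\E_{\pi_0}[U-p\cdot x],\\
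\bar A(U)&=\E_{\pi_0}[p\cdot x]-\inf\{\E_\pi[p\cdot x]:\ \pi\text{ is a plan and }\E_\pi U\geq\E_{\pi_0}U\}.
\end{align*}
Let $Q$ and $A$ be their infima over continuous utility functions with finite memory.

\begin{theorem}\label{th:pump}
For every dataset $\pi_0$ and every utility function $U$, we have $\bar Q(U)\geq\bar A(U)\geq\DMP$. Moreover,
\[
\DMP=A=Q,
\]
and $\DMP=0$ if and only if $\pi_0$ is rationalized by some utility function.
\end{theorem}

The last statement is stronger than $Q=0$, which only provides approximate rationalizations. It comes from the existence result of the next section.

\section{Recovering Preferences}\label{sec:rec}

\subsection{Existence and uniqueness}

Fix a price $p^\circ\in P$. Let $\V$ be the set of Borel functions $V$ on $P\times H$ such that each $V(\cdot,h)$ is $\Lambda$-Lipschitz and vanishes at $p^\circ$. For any value function $V$, the largest utility function that satisfies \eqref{eq:bell} with $\lambda=0$ is
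\begin{equation}\label{eq:UV}
U_V(hx)=\min_{p\in P}\ \big\{V(p,h)+p\cdot x-KV(p,hx)\big\}.
\end{equation}

Choices cannot distinguish $U$ from
\begin{equation}\label{eq:equiv}
U'(hx)=U(hx)+b+g(hx)-g(h),
\end{equation}
where $b$ is a number and $g$ is bounded and Borel. Indeed, $U'$ satisfies \eqref{eq:bell} with $V-g$ and $\lambda+b$. We call $U$ and $U'$ \emph{equivalent on $\nu$} if \eqref{eq:equiv} holds $\nu$-almost everywhere for some such $b$ and $g$.

\begin{theorem}\label{th:main}
Let $\nu$ be any consumption law.
\begin{enumerate}
\item A cheapest plan exists, and
\[
C(\nu)=\max_{V\in\V}\ \E_\nu[U_V].
\]
If $V^*$ is a maximizer, then $U^*=U_{V^*}$ rationalizes every cheapest plan in $\Pi(\nu)$.
\item If a utility function $U$ rationalizes a plan in $\Pi(\nu)$, then that plan is cheapest, and $U$ rationalizes every cheapest plan in $\Pi(\nu)$.
\item Under Assumption \ref{as:var}, any two utility functions that rationalize plans in $\Pi(\nu)$ are equivalent on $\nu$.
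\end{enumerate}
\end{theorem}

By item 1, no pattern of consumption is irrational in itself. By item 2, rationality amounts to paying as little for that pattern as a non-anticipating buyer can. By item 3, the pattern determines preferences. We do not claim that the cheapest plan is unique, or that $U^*$ is continuous or concave.

The identification in item 3 is enough for long run welfare comparisons.

\begin{corollary}\label{co:welfare}
Let Assumption \ref{as:var} hold, and let $U$ and $U'$ be continuous utility functions that rationalize plans in $\Pi(\nu)$. Then $\E_{\nu'}U-\E_{\nu'}U'$ is the same for all consumption laws $\nu'$ carried by the support of $\nu$.
\end{corollary}

In particular, if the support of $\nu$ is all of $H$, then $U$ and $U'$ rank plans identically under every counterfactual price process.

\subsection{Asymptotics}

Suppose that we observe $(p^t,x^t)$ for $t=1,\ldots,T$. Choose in advance a sequence of finite Borel partitions $\mathcal H_T$ of $H$, each refining the last, that together generate the Borel sets. Let $\mathcal H_T$ have $N_T$ cells and depend only on the last $k_T$ bundles, where $N_T/T\to0$ and $k_T/T\to0$. Any sufficiently slow refinement will do. Let $\V_T$ consist of those $V\in\V$ that depend on $h$ only through its cell. Bundles before date 1 are filled in arbitrarily.

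We also need an estimate $\hat K_T$ of the price kernel such that, almost surely,
\begin{equation}\label{eq:Khat}
\sup\big\{|\hat K_Tf(p)-Kf(p)|:\ p\in P,\ f\text{ is 1-Lipschitz on }P\big\}\to0 .
\end{equation}
For AR(1) prices one can use consistent estimates of the coefficients and the empirical distribution of the residuals, projecting the result onto $P$.

Define $\hat U_V$ by \eqref{eq:UV} with $\hat K_T$ in place of $K$. Let $V_T$ maximize the concave function $\sum_{t\leq T}\hat U_V(h^{t+1})$ over the compact convex set $\V_T$, and put
\[
U_T=\hat U_{V_T},\qquad \DMP_T=\frac1T\sum_{t=1}^T\big[p^t\cdot x^t-U_T(h^{t+1})\big].
\]

\begin{theorem}\label{th:est}
Suppose that the data are ergodic and that \eqref{eq:Khat} holds. Then $\DMP_T\to\DMP$ almost surely.

Suppose that Assumption \ref{as:var} also holds, and let $U^*$ be as in Theorem \ref{th:main} for $\nu_0$. Then, almost surely, there are numbers $c_{t,T}$ with $|c_{t,T}|\leq 2\Lambda d$ such that
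\[
\frac1T\sum_{t=1}^T\big|U_T(h^{t+1})-U^*(h^{t+1})-(c_{t,T}-c_{t+1,T})\big|\to0 .
\]
If prices have full support, this holds with $c_{t,T}=0$.
\end{theorem}

The numbers $c_{t,T}$ play the role of the telescoping term in \eqref{eq:equiv}. They contribute at most $4\Lambda d$ to total utility over any stretch of time.

An ergodic process may reveal its block frequencies arbitrarily slowly, so it may seem surprising that no mixing condition is needed. The proof compares every $V$ with a cheapest plan. The sampling error in that comparison is a martingale driven by the price shocks, whatever the dependence in consumption.

\section{A Model of Price Misperception}\label{sec:mis}

\begin{assumption}\label{as:mis}
The process $(\tp^t,p^t,x^t)$ of perceived prices, true prices, and purchases is stationary. The law of $(p^t,x^t)$ is the dataset $\pi_0$. The law of $(\tp^t,x^t)$ is also a plan, called the perceived plan.
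\end{assumption}

LPQ require only that $\tp^t$ and $p^t$ have the same distribution. Something more is needed once habits are allowed, because under their condition every dataset can be attributed to a consumer without habits. Assumption \ref{as:mis} adds that perceived prices \emph{move} as the consumer expects prices to move.

\begin{theorem}\label{th:mis}
Let Assumption \ref{as:mis} hold, and let the consumer's true utility function $U_0$ rationalize the perceived plan. Then
\[
\bar Q(U_0)=\DMP=\E\big[(p^t-\tp^t)\cdot x^t\big].
\]
Under Assumption \ref{as:var}, $U_0$ is equivalent on $\nu_0$ to the function $U^*$ of Theorems \ref{th:main} and \ref{th:est}.
\end{theorem}

\subsection{Lags, missed news, and inattention}

Let prices be AR(1), and put $S=\bar p\cdot\E[x^t]-C(\nu_0)$. This is the most that a buyer of $\nu_0$ can save by responding to prices. It is the dynamic counterpart of the surplus $S_0$ in LPQ.

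\begin{proposition}\label{pr:lag}
Let prices be AR(1), let Assumption \ref{as:mis} hold, and let $U_0$ rationalize the perceived plan.
\begin{enumerate}
\item If $\tp^t=p^{t-\ell}$ with $\ell\geq1$, then $\DMP=(1-\alpha^\ell)S$.
\item Suppose that the consumer misses each price shock with probability $\beta$, independently of all shocks and across periods, and replaces it with an independent draw. If the path of purchases is independent of true prices given the path of perceived prices, then $\DMP=\beta S$.
\end{enumerate}
\end{proposition}

When $S>0$, the ratio $\DMP/S$ reveals $\alpha^\ell$ or $\beta$, whatever the consumer's habits may be.

The inattention model of LPQ, which describes the second consumer in the introduction, falls outside Assumption \ref{as:mis}. It still cannot pass for a habit.

\begin{proposition}\label{pr:calvo}
Let prices be AR(1) with shocks that have a density, and let $f:P\to X$ be Borel. Suppose that $x^t=x^{t-1}$ with probability $\beta\in(0,1)$ and $x^t=f(p^t)$ otherwise, where these events are independent over time and of prices. Then $\DMP>0$ unless consumption is almost surely constant over time.
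\end{proposition}

\subsection{Discounting}

Suppose now that $U_0$ is continuous and that the consumer has discount factor $\delta\in(0,1)$. A plan is \emph{$\delta$-optimal} for $U_0$ if it almost surely attains the maximum in the Bellman equation
\begin{equation}\label{eq:disc}
V_\delta(p,h)=\max_{x\in X}\ \{U_0(hx)-p\cdot x+\delta KV_\delta(p,hx)\}.
\end{equation}
The term that telescopes, and so does not affect choices, is now $\delta g(hx)-g(h)$.

\begin{proposition}\label{pr:disc}
Let Assumption \ref{as:mis} hold, with a perceived plan that is $\delta$-optimal for a continuous $U_0$. Then
\[
0\leq\DMP-\E\big[(p^t-\tp^t)\cdot x^t\big]\leq(1-\delta)\alpha\Lambda d .
\]
If Assumption \ref{as:var} holds and prices have full support, there is a continuous $g$ such that
\[
\E_{\nu_0}\big|U_0(hx)+\delta g(hx)-g(h)-U^*(hx)\big|\leq c\,(1-\delta)^{1/(L+3)},
\]
where $c$ depends only on $X$ and the price process.
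\end{proposition}

These bounds are uniform in $U_0$, however strong or long-lived the habit. Recovery becomes exact when purchases reveal perceptions, as they do under a partial adjustment rule $x^t=a+\rho x^{t-1}-b\,\tp^t$ with $b>0$.

\begin{proposition}\label{pr:exact}
Let prices be AR(1), let Assumptions \ref{as:var} and \ref{as:mis} hold, and let the perceived plan be $\delta$-optimal for a continuous $U_0$. Suppose that $\tp^t$ is a function of $h^{t+1}$ and that
\[
D^t=\sum_{j\geq0}(\alpha\delta)^j\,\E[x^{t+j}\mid h^{t+1}]
\]
has a density conditional on $h^t$. Let $G_h$ be the gradient of a convex function that sends the law of $-D^t$ given $h^t=h$ to the law of the price shock. Then
\[
\tp^t=\bar p+\sum_{j\geq0}\alpha^j\,G_{h^{t-j}}(-D^{t-j})\qquad\text{almost surely.}
\]
Among consumers who satisfy these conditions with the same $\delta$, the law $\nu_0$ determines $U_0$ almost everywhere, up to a term $\delta g(hx)-g(h)$ with $g$ bounded.
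\end{proposition}

The formula uses only $\delta$, the law of prices, and the record of consumption. It gives the prices that the consumer believed he was facing on each date.

\section{Conclusion}\label{sec:con}

Money pumps can measure mistakes and recover preferences without separability over time. The arbitrageur must be denied foresight and made to respect the order in which the consumer likes to buy. Our results retain quasilinearity, and they assume that the current price is all that anyone knows about future prices. We leave open whether exact recovery under misperception extends to discounted problems in which purchases do not reveal perceived prices, as in discrete choice.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Auer, J. (2026). When does static willingness to pay mislead? A framework for dynamic hedonic valuation. arXiv:2603.02456.
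\item Backhoff, J., M. Beiglb\"ock, Y. Lin, and A. Zalashko (2017). Causal transport in discrete time and applications. \emph{SIAM Journal on Optimization} 27.
\item Chiong, K., A. Galichon, and M. Shum (2016). Duality in dynamic discrete-choice models. \emph{Quantitative Economics} 7.
\item Crawford, I. (2010). Habits revealed. \emph{Review of Economic Studies} 77.
\item Demuynck, T., and E. Verriest (2013). I'll never forget my first cigarette: a revealed preference analysis of the ``habits as durables'' model. \emph{International Economic Review} 54.
\item Echenique, F., S. Lee, and M. Shum (2011). The money pump as a measure of revealed preference violations. \emph{Journal of Political Economy} 119.
\item Gray, R., D. Neuhoff, and P. Shields (1975). A generalization of Ornstein's $\bar d$ distance with applications to information theory. \emph{Annals of Probability} 3.
\item Heiss, F., D. McFadden, J. Winter, A. Wuppermann, and B. Zhou (2021). Inattention and switching costs as sources of inertia in Medicare Part D. \emph{American Economic Review} 111.
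\item Hotz, V. J., and R. Miller (1993). Conditional choice probabilities and the estimation of dynamic models. \emph{Review of Economic Studies} 60.
\item Hu, Y., and M. Shum (2012). Nonparametric identification of dynamic models with unobserved state variables. \emph{Journal of Econometrics} 171.
\item Kr\v{s}ek, D., and G. Pammer (2024). General duality and dual attainment for adapted transport. arXiv preprint.
\item Lanier, J., M. Polisson, and J. K.-H. Quah (2024). Revealed preference with optimal transport: money pumps, bounded rationality, and preference recovery. arXiv:2404.04843, revised version.
\item Lassalle, R. (2018). Causal transport plans and their Monge--Kantorovich problems. \emph{Stochastic Analysis and Applications} 36.
\item Manne, A. (1960). Linear programming and sequential decisions. \emph{Management Science} 6.
\item McCann, R. (1995). Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Mathematical Journal} 80.
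\item O'Connor, K., K. McGoff, and A. Nobel (2022). Optimal transport for stationary Markov chains via policy iteration. \emph{Journal of Machine Learning Research} 23.
\item Pavan, A., I. Segal, and J. Toikka (2014). Dynamic mechanism design: a Myersonian approach. \emph{Econometrica} 82.
\item Rahman, D. (2024). Detecting profitable deviations. \emph{Journal of Mathematical Economics} 111.
\item Renault, J., E. Solan, and N. Vieille (2013). Dynamic sender--receiver games. \emph{Journal of Economic Theory} 148.
\item R\"uschendorf, L., and T. Sei (2012). On optimal stationary couplings between stationary processes. \emph{Electronic Journal of Probability} 17.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics} 8.
\end{list}}

\appendix
\section{Proofs}

\subsection{Plans and value functions}

By Assumption \ref{as:mr}, $K$ preserves continuity and multiplies Lipschitz constants in $p$ by at most $\alpha$. Every plan satisfies
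\begin{equation}\label{eq:bal}
\E f(p^t,h^t)=\E\,Kf(p^t,h^{t+1})\qquad\text{for all bounded Borel }f.
\end{equation}
The converse underlies the linear programming approach of Manne (1960).

\begin{lemma}\label{le:occ}
Let $\gamma$ be a probability measure on $P\times H\times X$ with $\int f(p,h)\,d\gamma=\int Kf(p,hx)\,d\gamma$ for all continuous $f$. Then $\gamma$ is the law of $(p^0,h^0,x^0)$ under some plan.
\end{lemma}

\begin{proof}
From the state $(p,h)$, draw $x$ from $\gamma(\cdot\mid p,h)$, draw $p'$ independently from $K(p,\cdot)$, and move to $(p',hx)$. The hypothesis says that the $(p,h)$-marginal of $\gamma$ is invariant for this Markov chain. In its two-sided stationary version, $h^t=h^{t-n}x^{t-n}\cdots x^{t-1}$ for every $n$, so $h^t$ is the actual history of purchases. The process $(p^t,x^t)$ is the required plan.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:fade}]
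We use the standard vanishing discount argument. Put
\[
\rho(h,h')=\sup_{x_1,x_2,\ldots}\ \sum_{j\geq1}\big|U(hx_1\cdots x_j)-U(h'x_1\cdots x_j)\big| .
\]
The $j$th term is at most $\mathrm{var}_jU$, and $U$ is uniformly continuous. So $\rho$ is bounded, and it tends to zero uniformly as the distance between $h$ and $h'$ does.

For $\delta<1$, the right side of \eqref{eq:disc}, with $U$ in place of $U_0$, is a contraction on continuous functions. It preserves $\Lambda$-Lipschitz continuity in $p$, since $R+\alpha\Lambda=\Lambda$. It also preserves the bound $|V(p,h)-V(p,h')|\leq\rho(h,h')$. Its fixed point $V_\delta$ therefore has both properties, and $(1-\delta)V_\delta$ is bounded uniformly in $\delta$.

Fix a history $h^\circ$. By the Arzel\`a--Ascoli theorem, along some sequence $\delta\to1$ the functions $V_\delta-V_\delta(p^\circ,h^\circ)$ converge uniformly to a function $V$, and $(1-\delta)V_\delta(p^\circ,h^\circ)$ converges to a number $\lambda$. In the limit,
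\[
V(p,h)+\lambda=\max_x\ \{U(hx)-p\cdot x+KV(p,hx)\}.
\]

Start from any state and choose a maximizer in each period, using a Borel selection. Let $\gamma$ be a weak limit point of the averages of the laws of $(p^t,h^t,x^t)$ over the first $n$ periods. It satisfies the hypothesis of Lemma \ref{le:occ}, and it is carried by the closed set on which the maximum is attained. So $U$ rationalizes some plan.

Finally, take any pair $(V,\lambda)$ that satisfies \eqref{eq:bell}. By \eqref{eq:bal}, every plan has average payoff at most $\lambda$, with equality exactly when \eqref{eq:bell} binds almost surely. This gives $\lambda=\lambda(U)$ for the pair just constructed, and it proves both directions of the last claim.
\end{proof}

\subsection{Duality}

For a value function $V$, define the slack
\[
s_V(p,h,x)=V(p,h)+p\cdot x-KV(p,hx)-U_V(hx)\geq0 .
\]
By \eqref{eq:bal}, every $\pi\in\Pi(\nu)$ satisfies
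\begin{equation}\label{eq:weak}
\E_\pi[p\cdot x]-\E_\nu[U_V]=\E_\pi[s_V]\geq0 .
\end{equation}
Formula \eqref{eq:UV} also defines a continuous function $U_f$ for each continuous $f$ on $P\times H$. The same calculation gives $\lambda(U_f)\leq0$.

\begin{lemma}\label{le:dual}
A cheapest plan exists, and $C(\nu)=\sup_f\E_\nu[U_f]$, where the supremum is over continuous $f$ that depend on finitely many bundles.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the weakly compact convex set of probability measures on $P\times H\times X$ under which $hx$ has law $\nu$. For $\gamma\in\Gamma$ and continuous $f$, put
\[
\Phi(\gamma,f)=\int\big[p\cdot x+f(p,h)-Kf(p,hx)\big]\,d\gamma .
\]
This is affine and continuous in each argument. Since $\Gamma$ is compact, the minimax theorem (Sion, 1958) gives $\min_\gamma\sup_f\Phi=\sup_f\min_\gamma\Phi$.

The inner supremum on the left is infinite unless $\gamma$ satisfies the hypothesis of Lemma \ref{le:occ}, in which case it is $\int p\cdot x\,d\gamma$. So the left side is $C(\nu)$, and it is attained. On the right, a Borel selection of the minimizing price gives $\min_\gamma\Phi=\E_\nu[U_f]$. Continuous functions that depend on finitely many bundles are uniformly dense, and $\|U_f-U_{f'}\|_\infty\leq2\|f-f'\|_\infty$. So we may restrict $f$ to that class.
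\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}, items 1 and 2]
Take $f$ as in Lemma \ref{le:dual}. Then $U_f$ is continuous with finite memory. Proposition \ref{pr:fade} provides a $\Lambda$-Lipschitz $V$ with
\[
U_V\geq U_f-\lambda(U_f)\geq U_f .
\]
Subtracting $V(p^\circ,h)$ from $V$ puts it in $\V$. This changes $U_V$ by $V(p^\circ,hx)-V(p^\circ,h)$, which has mean zero. With \eqref{eq:weak}, we obtain $C(\nu)=\sup_{\V}\E_\nu[U_V]$.

To see that the supremum is attained, take a maximizing sequence. It is bounded in $L^2(\mathrm{Leb}\otimes\nu)$. By weak compactness and Mazur's lemma, some convex combinations $V_n$ of its tails converge in norm. They are still maximizing, because $V\mapsto U_V$ is concave.

Along a subsequence, $V_n(\cdot,h)$ converges in $L^2(P)$ for all $h$ in a Borel set of full measure. The convergence is then uniform on $P$, because the $\Lambda$-Lipschitz functions that vanish at $p^\circ$ form a compact set in the uniform norm. Let $V^*$ be the limit for these $h$ and zero otherwise, so that $V^*\in\V$. We have
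\begin{equation}\label{eq:lip}
|U_V(hx)-U_{V'}(hx)|\leq\|(V-V')(\cdot,h)\|_\infty+\|(V-V')(\cdot,hx)\|_\infty ,
\end{equation}
and both $h$ and $hx$ have law $\nu$. Dominated convergence gives $\E_\nu[U_{V^*}]=C(\nu)$. By \eqref{eq:weak}, $s_{V^*}$ vanishes almost surely under every cheapest plan. This proves item 1.

For item 2, let $U$ rationalize $\pi\in\Pi(\nu)$ with $(V,\lambda)$. By \eqref{eq:bell} and \eqref{eq:bal}, every plan in $\Pi(\nu)$ costs at least $\E_\nu U-\lambda$, with equality exactly when \eqref{eq:bell} binds almost surely. Equality holds for $\pi$. So $\pi$ is cheapest, and equality holds for every cheapest plan.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pump}]
If a plan $\pi$ has $\E_\pi U\geq\E_{\pi_0}U$, then $\lambda(U)\geq\E_{\pi_0}U-\E_\pi[p\cdot x]$. Hence $\bar Q(U)\geq\bar A(U)$. All plans in $\Pi(\nu_0)$ have the same mean utility, so $\bar A(U)\geq\DMP$.

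For $f$ as in Lemma \ref{le:dual}, the bound $\lambda(U_f)\leq0$ gives $\bar Q(U_f)\leq\E_{\pi_0}[p\cdot x]-\E_{\nu_0}[U_f]$. Taking the infimum over $f$ gives $Q\leq\DMP$. The last claim follows from items 1 and 2 of Theorem \ref{th:main}, since $\DMP=0$ means that $\pi_0$ is cheapest.
\end{proof}

\subsection{Uniqueness and stability}

Fix a plan. We first attach shocks to it. Given the path of prices and purchases, draw the $\eps^t$ independently, each from the law of $\eps$ conditional on $\phi(p^{t-1},\eps)=p^t$. Let $\F_t$ be generated by the prices, purchases, and shocks up to date $t$. Then $\eps^{t+1}$ has the law of $\eps$ and is independent of $\F_t$. Write $\E_t$ for expectation under a regular conditional distribution given $\F_t$. Note that $h^{t+1}$ is $\F_t$-measurable.

Fix $\delta\in(0,1]$. A utility function $U$ and a value function $V$ form an \emph{admissible pair} if
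\[
s(p,h,x)=V(p,h)-U(hx)+p\cdot x-\delta KV(p,hx)\geq0\qquad\text{everywhere.}
\]
Put $s_t=s(p^t,h^t,x^t)$. The next lemma says that a consumer who starts at the price $q$ can imitate one who starts at $p^t$. The vector $D^t$ is the impulse response sum of Pavan, Segal, and Toikka (2014).

\begin{lemma}\label{le:imit}
Let Assumption \ref{as:var}(i) hold, and put $B'=RB/(2(1-\alpha)^2)$. There are $\F_t$-measurable vectors $D^t$, with $|D^t|\leq\Lambda$, that have the following property. For every admissible pair with $V$ $M$-Lipschitz in $p$ and every $n\geq1$, almost surely
\begin{equation}\label{eq:imit}
V(q,h^t)-V(p^t,h^t)\geq-D^t\cdot(q-p^t)-B'|q-p^t|^2-e_t\qquad\text{for all }q\in P,
\end{equation}
where $e_t=\sum_{j<n}\E_ts_{t+j}+(M+\Lambda)d\alpha^n$. If $s_t=0$ almost surely, \eqref{eq:imit} holds with $e_t=0$. For AR(1) prices we may take $B'=0$, and $D^t=\sum_{j\geq0}(\alpha\delta)^j\E_tx^{t+j}$.
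\end{lemma}

\begin{proof}
Let $F_j=\phi(\cdot,\eps^{t+j})\circ\cdots\circ\phi(\cdot,\eps^{t+1})$, with $F_0$ the identity, so that $p^{t+j}=F_j(p^t)$. Fix $q$ and put
\[
z_j=F_j(q)-p^{t+j},\qquad y_j=V(F_j(q),h^{t+j})-V(p^{t+j},h^{t+j}).
\]
Then $\E_t|z_j|\leq d\alpha^j$. Evaluate $s$ at the prices $F_j(q)$ and $p^{t+j}$, with the same history and bundle, and subtract. The utility term cancels, and $s\geq0$ gives
\[
y_j\geq-s_{t+j}-z_j\cdot x^{t+j}+\delta\,\E_{t+j}\,y_{j+1}.
\]
Iterate this $n$ times. Since $\E_t|y_n|\leq Md\alpha^n$ and $\sum_{j\geq n}\E_t|z_j\cdot x^{t+j}|\leq\Lambda d\alpha^n$, we get
\[
y_0\geq-\sum_{j\geq0}\delta^j\,\E_t[z_j\cdot x^{t+j}]-e_t .
\]

Write $a_j=a(\eps^{t+j})$, and let $\ell_j$ be the Lipschitz constant of the derivative $F_j'$. By the chain rule and $a_i\leq1$,
\[
\ell_j\leq Ba_1\cdots a_{j-1}+a_j\ell_{j-1},\qquad \ell_0=0 .
\]
Thus $\E_t\ell_j\leq Bj\alpha^{j-1}$ for $j\geq1$, and these bounds sum to $B/(1-\alpha)^2$. Also $|z_j-F_j'(p^t)(q-p^t)|\leq\ell_j|q-p^t|^2/2$. So \eqref{eq:imit} holds for this $q$ with
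\[
D^t=\sum_{j\geq0}\delta^j\,\E_t\big[F_j'(p^t)^{\!\top}x^{t+j}\big].
\]
This vector does not depend on $(U,V)$, and its norm is at most $R\sum_j\alpha^j=\Lambda$. A countable dense set of $q$ and continuity give \eqref{eq:imit} for all $q$. If the slack vanishes, let $n\to\infty$. For AR(1) prices, $F_j'=\alpha^jI$.
\end{proof}

\begin{lemma}\label{le:stab}
Let Assumption \ref{as:var} hold. Let $(U,V)$ and $(U',V')$ be admissible pairs with value functions that are $M$-Lipschitz in $p$. Suppose the first has slack $s_t$ and the second has zero slack almost surely. Put $\Delta=V-V'$ and
\[
c_t=K\Delta(p^{t-1},h^t),\qquad w_t=\max_{O(p^{t-1})}\Delta(\cdot,h^t)-\min_{O(p^{t-1})}\Delta(\cdot,h^t).
\]
Then, almost surely, for all integers $m,n\geq1$,
\begin{gather}
\big|U(h^{t+1})-U'(h^{t+1})-(c_t-\delta c_{t+1})\big|\leq w_t+s_t,\label{eq:st1}\\
w_t\leq\frac{c}{m}+c\,m^{L+1}\Big(\alpha^n+\sum_{j<n}\E_{t-1}s_{t+j}\Big),\label{eq:st2}
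\end{gather}
where $c$ depends only on $M$, $X$, and the price process.
\end{lemma}

\begin{proof}
Subtracting the definitions of the two slacks gives
\begin{equation}\label{eq:id}
U(h^{t+1})-U'(h^{t+1})=\big[\Delta(p^t,h^t)-c_t\big]+(c_t-\delta c_{t+1})-s_t .
\end{equation}
The bracket is at most $w_t$ in absolute value. This proves \eqref{eq:st1}.

Apply \eqref{eq:imit} to both pairs and take expectations given $\F_{t-1}$ and $p^t$. Now fix a typical realization of $\F_{t-1}$, drop $h^t$ from the notation, and write $O=O(p^{t-1})$. We obtain functions $D(p)$ and $e(p)\geq0$, with $|D|\leq\Lambda$ and $\int e(p)\,K(p^{t-1},dp)=\E_{t-1}e_t$. For $K(p^{t-1},\cdot)$-almost every $p$ and all $q$, they satisfy
\begin{align*}
V(q)-V(p)&\geq-D(p)\cdot(q-p)-B'|q-p|^2-e(p),\\
V'(q)-V'(p)&\geq-D(p)\cdot(q-p)-B'|q-p|^2 .
\end{align*}
Call such $p$ good. If $p$ and $p+z$ are good, apply the first inequality from $p$ to $p+z$ and the second from $p+z$ to $p$. Adding gives
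\begin{equation}\label{eq:step}
\Delta(p)-\Delta(p+z)\leq\big(D(p)-D(p+z)\big)\cdot z+2B'|z|^2+e(p).
\end{equation}

Let $u$ maximize $\Delta$ on $O$, let $v$ minimize it, and let $\xi$ be uniform on $O$. Define
\[
r_i=\Big(1-\frac1m\Big)\Big(u+\frac im(v-u)\Big)+\frac{\xi}{m},\qquad i=0,\ldots,m .
\]
By convexity, $r_i$ is uniform on a copy of $O$ that is scaled by $1/m$ and contained in $O$. Its law is therefore at most $\kappa^{-1}m^LK(p^{t-1},\cdot)$. In particular, all the $r_i$ are almost surely good.

The increments $r_{i+1}-r_i$ all equal one vector $z$ with $|z|\leq d/m$. So the terms in $D$ telescope when we sum \eqref{eq:step}, and
\[
\Delta(r_0)-\Delta(r_m)\leq\frac{2\Lambda d+2B'd^2}{m}+\sum_{i<m}e(r_i).
\]
The points $r_0$ and $r_m$ are within $d/m$ of $u$ and $v$, so the left side is at least $w_t-4Md/m$. Averaging over $\xi$ gives
\[
w_t\leq\frac{4Md+2\Lambda d+2B'd^2}{m}+\kappa^{-1}m^{L+1}\,\E_{t-1}e_t ,
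\]
which proves \eqref{eq:st2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}, item 3, and of Corollary \ref{co:welfare}]
Let $U$ and $U'$ rationalize plans in $\Pi(\nu)$, with $(V,\lambda)$ and $(V',\lambda')$. By the proof of item 2, both Bellman inequalities bind along any one cheapest plan. Apply Lemma \ref{le:stab} along that plan, with $\delta=1$, to $(U-\lambda,V)$ and $(U'-\lambda',V')$. Letting $n\to\infty$ and then $m\to\infty$ gives $w_t=0$. So $W=U-U'-(\lambda-\lambda')$ satisfies $W(h^{t+1})=c_t-c_{t+1}$, where the $c_t$ are uniformly bounded.

The $c_t$ depend on prices as well as on purchases, and we must remove this dependence. The sum $S_n(h^t)=\sum_{j<n}W(h^{t-j})$ is a function of $h^t$ alone, and it equals $c_{t-n}-c_t$. So these sums are bounded by one constant, $\nu$-almost everywhere. Let $g=\limsup_nS_n$, truncated at that constant. Since $S_{n+1}(hx)=W(hx)+S_n(h)$, we get $W(hx)=g(hx)-g(h)$ almost everywhere. This proves item 3.

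If $U$ and $U'$ are continuous, so is $S_n$, and the bound extends to the support of $\nu$. For a consumption law $\nu'$ carried by that support, $n\,\E_{\nu'}W=\E_{\nu'}S_n$ is bounded in $n$. Hence $\E_{\nu'}W=0$.
\end{proof}

\subsection{Asymptotics}

\begin{proof}[Proof of Theorem \ref{th:est}]
Write $\avg$ for $T^{-1}\sum_{t=1}^T$, with utility functions evaluated at $h^{t+1}$. By \eqref{eq:Khat}, $\hat U_V-U_V\to0$ uniformly over histories and over $V\in\V$. The initial history affects averages by $O(k_T/T)$. We may therefore replace $U_T$ by $U_{V_T}$, where $V_T$ maximizes $\avg U_V$ over $\V_T$ up to $o(1)$.

Enlarge the probability space to carry prices $\hat p^t$ such that $(\hat p^t,x^t)$ is a cheapest plan. Below, $\F_t$, $s_t(V)$, $c_t(V)$, and $w_t(V)$ are the objects of Lemma \ref{le:stab} for this plan, with $\delta=1$ and the pairs $(U_V,V)$ and $(U^*,V^*)$. The last three are uniformly bounded and uniformly Lipschitz in $V$ for the supremum norm. Since $\bigcup_T\V_T$ is separable, the lemma holds almost surely for all its members at once.

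\emph{Step 1: a uniform law of large numbers.} Fix $n\geq0$. Suppose that the variables $Z_t(V)$ are uniformly bounded, uniformly Lipschitz in $V$, and $\F_{t+n}$-measurable, with $\E_{t-1}Z_t(V)=0$. We claim that
\begin{equation}\label{eq:ulln}
\sup_{V\in\V_T}|\avg Z_t(V)|\to0\qquad\text{almost surely.}
\end{equation}
Along each residue class of $t$ modulo $n+1$, the $Z_t(V)$ are martingale differences. For $\eta>0$, the Azuma--Hoeffding inequality bounds the probability that $|\avg Z_t(V)|>\eta$ by $2(n+1)e^{-bT}$, where $b>0$ does not depend on $V$ or $T$.

The $\Lambda$-Lipschitz functions on $P$ that vanish at $p^\circ$ have a finite $\eta$-net, of size $J$ say. So $\V_T$ has an $\eta$-net of size $J^{N_T}=e^{o(T)}$. A union bound and the Borel--Cantelli lemma show that the upper limit in \eqref{eq:ulln} is at most a constant times $\eta$. This proves the claim.

\emph{Step 2: the pump.} Apply Step 1 to the bracket in \eqref{eq:id}. The terms $c_t-c_{t+1}$ telescope, so uniformly over $\V_T$,
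\begin{equation}\label{eq:gap}
\avg U^*-\avg U_V=\avg s_t(V)+o(1).
\end{equation}
By the ergodic theorem, $\avg U^*\to C(\nu_0)$. Since $s_t\geq0$, it follows that $\limsup\avg U_{V_T}\leq C(\nu_0)$.

For the reverse bound, let $V^{(j)}(p,\cdot)$ be the conditional expectation of $V^*(p,\cdot)$ given $\mathcal H_j$, set to zero on null cells. It belongs to $\V_T$ for $T\geq j$, so
\[
\liminf\avg U_{V_T}\geq\E_{\nu_0}[U_{V^{(j)}}].
\]
By martingale convergence and equicontinuity in $p$, $V^{(j)}(\cdot,h)\to V^*(\cdot,h)$ uniformly for almost every $h$. By \eqref{eq:lip}, the right side above tends to $C(\nu_0)$. Thus $\avg U_{V_T}\to C(\nu_0)$. The ergodic theorem for $p^t\cdot x^t$ now gives $\DMP_T\to\DMP$. By \eqref{eq:gap}, we also have $\avg s_t(V_T)\to0$.

\emph{Step 3: utility.} Fix $n$ and put $Y_t(V)=\sum_{j<n}\E_{t-1}s_{t+j}(V)$, where the expectation is taken for fixed $V$. Apply Step 1 to $Z_t(V)=\sum_{j<n}s_{t+j}(V)-Y_t(V)$. This gives
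\[
\avg Y_t(V_T)=n\avg s_t(V_T)+o(1)\to0 .
\]
By \eqref{eq:st2}, $\limsup\avg w_t(V_T)\leq c/m+c\,m^{L+1}\alpha^n$. Letting $n\to\infty$ and then $m\to\infty$ gives $\avg w_t(V_T)\to0$. The claim follows from \eqref{eq:st1} with $c_{t,T}=c_t(V_T)$, which is at most $2\Lambda d$ in absolute value.

If prices have full support, then $|c_t|\leq w_t$, because $\Delta(p^\circ,h)=0$. So these terms may be dropped.
\end{proof}

\subsection{Section \ref{sec:mis} proofs}

\begin{proof}[Proof of Theorem \ref{th:mis}]
The perceived plan belongs to $\Pi(\nu_0)$ and is rationalized by $U_0$. By item 2 of Theorem \ref{th:main}, $C(\nu_0)=\E[\tp^t\cdot x^t]$. By \eqref{eq:bell} and \eqref{eq:bal}, $\lambda(U_0)=\E[U_0-\tp^t\cdot x^t]$. These give the two equalities. The last claim is item 3 of Theorem \ref{th:main}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:lag}]
We have $S=\E[(\bar p-\tp^t)\cdot x^t]$. In the first case $p^t=\tp^{t+\ell}$. Since the perceived process is a plan,
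\[
\E[p^t\mid\tp^t,x^t]=\bar p+\alpha^\ell(\tp^t-\bar p).
\]
In the second case, given the paths of perceived prices and purchases, each true shock has mean $1-\beta$ times the perceived shock. So the same formula holds with $1-\beta$ in place of $\alpha^\ell$. Substitute into Theorem \ref{th:mis}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:calvo}]
Suppose that $\DMP=0$. Then the data are rationalized, with some value function $V$, and \eqref{eq:imit} holds with $B'=e_t=0$. The price $p^t$ has a density given $\F_{t-1}$. By Rademacher's theorem, it is almost surely an interior point at which $V(\cdot,h^t)$ is differentiable. So $D^t=-\nabla_pV(p^t,h^t)$ is a function of $(p^t,h^t)$.

On the other hand, $\E_tx^{t+j}$ equals $\beta^jx^t$ plus a function of $p^t$. So $D^t$ equals $x^t/(1-\alpha\beta)$ plus a function of $p^t$, and $x^t$ must be a function of $(p^t,h^t)$. But given $(p^t,h^t)$, each of $x^{t-1}$ and $f(p^t)$ is chosen with positive probability. They therefore coincide, and $x^t=x^{t-1}$ almost surely.
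\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:disc}]
As in the proof of Proposition \ref{pr:fade}, $V_\delta$ is continuous and $\Lambda$-Lipschitz in $p$. These two facts use only the continuity of $U_0$. Put $g(h)=V_\delta(p^\circ,h)$, $V=V_\delta-g\in\V$, and $U_1(hx)=U_0(hx)+\delta g(hx)-g(h)$. By $\delta$-optimality, almost surely
\[
U_1(h^{t+1})=\min_p\ \{V(p,h^t)+p\cdot x^t-\delta KV(p,h^{t+1})\},
\]
and the minimum is attained at $\tp^t$.

Replacing $\delta$ by 1 changes the minimand by $(1-\delta)KV$. This term has oscillation at most $\eta=(1-\delta)\alpha\Lambda d$ and absolute value at most $(1-\delta)\Lambda d$. Hence $s_V(\tp^t,h^t,x^t)\leq\eta$, and $|U_1-U_V|\leq(1-\delta)\Lambda d$ almost everywhere. By \eqref{eq:weak},
\[
\E[\tp^t\cdot x^t]-\eta\leq\E_{\nu_0}[U_V]\leq C(\nu_0)\leq\E[\tp^t\cdot x^t].
\]
This proves the first claim. It also shows that $s_V$ has mean at most $\eta$ along a cheapest plan.

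Apply Lemma \ref{le:stab}, with discount factor 1, to $(U_V,V)$ and $(U^*,V^*)$ along such a plan. With full support $|c_t|\leq w_t$, so
\[
\E_{\nu_0}|U_V-U^*|\leq\eta+3\big[c/m+c\,m^{L+1}(\alpha^n+n\eta)\big].
\]
Let $n\geq1$ be the least integer with $\alpha^n\leq1-\delta$, and let $m=\lceil(1-\delta)^{-1/(L+3)}\rceil$. Since $n$ grows only logarithmically in $1/(1-\delta)$, the right side is $O((1-\delta)^{1/(L+3)})$. Adding the bound on $|U_1-U_V|$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:exact}]
Along the perceived plan, $\F_t$ is generated by $h^{t+1}$. So $D^t$ is the vector of Lemma \ref{le:imit}, and \eqref{eq:imit} holds for $V_\delta$ with $B'=e_t=0$. Given $h^t=h$, the pair $(\tp^t,-D^t)$ therefore lies in the closed set
\[
\{(p,y):\ V_\delta(q,h)\geq V_\delta(p,h)+y\cdot(q-p)\text{ for all }q\in P\}.
\]
This set is cyclically monotone in the sense of convex analysis. Given $h^t$, the perceived shock $\tilde\eps^t$ differs from $\tp^t$ by a constant and has the law of the price shock.

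We now use a theorem of McCann (1995): if the first of two probability measures on $\R^L$ has a density, they have exactly one coupling with cyclically monotone support, and it is induced by the gradient of a convex function. It gives $\tilde\eps^t=G_{h^t}(-D^t)$. Summing the shocks gives the formula for $\tp^t$.

Two consumers who satisfy the conditions with the same $\delta$ and $\nu_0$ thus have the same perceived plan. By Lemma \ref{le:stab}, their utility functions differ by $c_t-\delta c_{t+1}$. Here $c_t$ is a bounded function of $(\tp^{t-1},h^t)$, and hence of $h^t$ alone. Put $g(h^t)=-c_t$.
\end{proof}

\end{document}
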